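\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,framed,a4wide}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\width}{\operatorname{width}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Few cuts or small coefficients, but not both:\\
The price of finite convergence in cutting plane algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lex-inequalities solve any integer program over a compact set with only
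linearly many irredundant cuts at a time, but their coefficients are
exponentially large. We prove that a blow-up is unavoidable. There are
integer linear programs with $n$ variables, $2n$ constraints and data of
magnitude $O(n)$ on which every pure cutting plane algorithm based on
Chv\'atal--Gomory cuts, split cuts or lex-inequalities either holds
$2^{n^{\Omega(1)}}$ irredundant cuts at once or generates a coefficient of
size $2^{n^{\Omega(1)}}$, however long it runs. For compact subsets of
$[0,R]^n$ with $R\ge n^2$ we determine the trade-off: with $m$ irredundant
cuts, $n<m\le R^n$, coefficients of $\Theta(n\log^2R/\log(Rm))$ bits are
necessary and sufficient to decide feasibility. For the standard
integer-free ball and polynomially many cuts, the number of bits is
$n^{1/3}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

Finite cutting plane algorithms have been known since the work of
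Gomory~\cite{gomory}. A main obstacle to their use is that the coefficients
of the cuts tend to grow very quickly; see \cite{zfb} for a computational
study. In this paper we ask whether a better choice of cuts can prevent
this growth. We consider problems of the form
\begin{equation}\label{eq:problem}
\min\{cx:x\in S\cap\Z^n\},
\end{equation}
where $S\subseteq\R^n$ is compact and $c\in\Z^n$.

Conforti, De Santis, Di Summa and Rinaldi~\cite{cddr} solve
\eqref{eq:problem} by scanning the integer points in lexicographic order.
The points that remain to be scanned are described by lower bounds and $n$
{\em lex-inequalities}, whose coefficients can be of order $R^{n-1}$ when
$S\subseteq[0,R]^n$. These authors stress that their coefficients are
smaller than those of Neto~\cite{neto}, and they observe that the known
finite algorithms all rely on some lexicographic rule. This leaves open
whether some other rule keeps the relaxations small and the coefficients
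small at the same time. We show that no rule does.

\smallskip

As in \cite{cddr}, a pure cutting plane algorithm repeatedly intersects the
current set with a halfspace. If $S\cap\Z^n=\emptyset$, a {\em run} on $S$
is a sequence of halfspaces $H_t=\{x:w^tx\ge b_t\}$, $t=1,\dots,T$, with
$w^t\in\Z^n$ and $b_t\in\R$, such that
$S\cap H_1\cap\dots\cap H_T=\emptyset$ and each $H_t$ is a
Chv\'atal--Gomory cut, a split cut or a lex-inequality for
$S\cap H_1\cap\dots\cap H_{t-1}$. The length $T$ is arbitrary, the lattice
basis may change at every step, and a cut need not separate any particular
point. For integers $m,W\ge1$, we speak of an {\em $(m,W)$-run} if, for
every $t$,
\begin{itemize}
\item[-] the relaxation $\conv(S)\cap H_1\cap\dots\cap H_t$ is the
intersection of $\conv(S)$ with at most $m$ of the halfspaces
$H_1,\dots,H_t$, and
\item[-] $\|w^t\|_\infty\le W$.
\end{itemize}
Thus $m$ bounds the number of cuts in memory when redundant cuts are
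discarded. Our results are the following.

\begin{enumerate}[(1)]
\item {\em Linear constraints.} There are polytopes with $2n$ facets and
integer data of magnitude $O(n)$ on which every run has
$\max\{m,W\}\ge2^{\Omega(n^{1/6}/\log n)}$ (Theorem~\ref{thm:ilp}). Either
parameter alone can be kept polynomial.
\item {\em The ball.} Consider the ball of \cite[Section 4]{cddr}, without
its variable bounds. If $m$ is polynomial in $n$, the coefficients need
$\Omega(n^{1/3}/\log^{7/3}n)$ bits (Theorem~\ref{thm:ball}). A new scanning
order achieves $O(n^{1/3}\log n)$ bits with $m=O(n^2)$
(Proposition~\ref{prop:sorted}).
\item {\em Compact subsets of $[0,R]^n$.} For $R\ge n^2$ and $n<m\le R^n$,
the optimal worst-case trade-off is
\[\log(Rm)\cdot\log(RW)=\Theta(n\log^2R)\]
(Corollary~\ref{cor:tradeoff}). In particular, the bit size of the
lex-inequalities is optimal up to a constant factor as long as $m$ is
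polynomial in $R$. For fixed $R$, in contrast, $m$ and $W$ can both be
polynomial in $n$.
\end{enumerate}

Exponential lower bounds are known for the {\em length} of cutting plane and
branching proofs, see e.g.\ \cite{cct,dt,ddm,pudlak}. They do not bound $m$
or $W$, as a long run may pass through simple relaxations only. The closest
earlier work concerns the space of cutting plane proofs over 0/1 variables.
Galesi, Pudl\'ak and Thapen~\cite{gpt} show that five inequalities in
memory always suffice if exponential coefficients are allowed, and that no
constant number suffices with bounded coefficients. De Rezende et
al.~\cite{lifting} prove a trade-off between length and space for
polynomially bounded coefficients. That model is more permissive than ours,
because irredundant inequalities may be erased too. On the other hand, for
formulas in 0/1 variables $O(n)$ inequalities with small coefficients always
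suffice. The phenomenon studied here needs general integer variables, and
it persists when exponentially many cuts are kept. We are not aware of an
earlier lower bound in this regime.

\medskip

In Section~\ref{sec:sweeps} we isolate the one property of the cuts that we
use. Section~\ref{sec:lower} contains the general lower bound, which is
applied to the three families of instances in Section~\ref{sec:instances}.
The algorithms are given in Section~\ref{sec:alg}, and
Section~\ref{sec:conc} discusses what remains open. Throughout, $\log$ has
base 2 and $\|\cdot\|$ is the Euclidean norm.

\section{Thick ellipsoids and sweeps}\label{sec:sweeps}

An integer matrix with $n$ columns is {\em primitive} if its rows can be
completed to a lattice basis of $\Z^n$. A {\em flat} of codimension $r$ is
a set $A=\{x:Ux=y\}$, where $U$ is primitive with $r$ rows and $y\in\R^r$;
for $r=0$ this is $\R^n$. It is a {\em lattice flat} if $y\in\Z^r$, that
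is, if it contains an integer point. If $\pi\in\Z^n$ is constant on a
lattice flat, then its value there is an integer. For a compact set $E$, we
write $\width(E,\pi)=\max_{x\in E}\pi x-\min_{x\in E}\pi x$.

\begin{definition}
An ellipsoid $E$ is {\em thick} if its affine hull is a lattice flat of
positive dimension and $\width(E,\pi)\ge8$ for every $\pi\in\Z^n$ that is
not constant on $E$.
\end{definition}

\begin{definition}\label{def:sweep}
Let $B$ be a compact convex set, let $H_1,\dots,H_T$ be halfspaces with
integer normals, and put $B_t=B\cap H_1\cap\dots\cap H_t$. The sequence is
an {\em $m$-sweep} of $B$ if
\begin{enumerate}[(a)]
\item none of the sets $B_0\setminus B_1,\dots,B_{T-1}\setminus B_T$ and
$B_T$ contains a thick ellipsoid;
\item for every $t$ we have $B_t=B\cap P_t$, where $P_t$ is the
intersection of at most $m$ of $H_1,\dots,H_t$ (and $P_0=\R^n$).
\end{enumerate}
\end{definition}

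We recall the cuts for a compact set $X$. A {\em split cut} is an
inequality that, for some $\pi\in\Z^n$ and $\pi_0\in\Z$, holds for all
$x\in X$ with $\pi x\notin(\pi_0,\pi_0+1)$. Chv\'atal--Gomory cuts are
split cuts. Next, let $c^1,\dots,c^n$ be a lattice basis, with
lexicographic order $\prec$. Take integers
$\ell_i\le\ceil{\min_{x\in X}c^ix}$, let
$K=\{x:c^ix\ge\ell_i,\ i=1,\dots,n\}$, and let $\bar x$ be the lex-min
point of $X\cap K$. The {\em lex-inequalities} of \cite{cddr} are valid for
the polyhedron
\[Q=\conv\{x\in K\cap\Z^n:x\succeq\bar x\},\]
which has the same recession cone as $K$. We may in fact allow every
inequality valid for $Q$.

\begin{proposition}\label{prop:sweep}
Let $B\subseteq\conv(S)$ be compact and convex. Assume that $S$ contains
every point of $B$ that has a coordinate in $\frac12+\Z$. Then every
$(m,W)$-run on $S$ is an $m$-sweep of $B$.
\end{proposition}

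\begin{proof}
Condition (b) is clear. Let $E=o+E_0$ be a thick ellipsoid with center $o$
contained in some $B_t$, and let $X=S\cap H_1\cap\dots\cap H_t$. Some
coordinate is not constant on $E$, and $E_0/8$ has width at least 1 in that
coordinate. Hence every translate of $E_0/8$ contained in $E$ meets $X$. In
particular $t<T$. It remains to show that $E$ meets $H_{t+1}$.

Let $\pi\in\Z^n$ be nonconstant on $E$, and let $\omega\ge4$ be its maximum
over $E_0$, attained at $v$. The translates of $E_0/8$ centered at
$o\pm v/4$ and at $o-7v/8$ give points $x^+,x^-\in X\cap(o+E_0/2)$ and
$x^0\in X$ with
\begin{equation}\label{eq:three}
\pi x^+\ge\pi x^-+1,\qquad \pi x^0\le\pi o-\omega/2-1.
\end{equation}

Suppose that $H_{t+1}$ is a split cut with direction $\pi$. If $\pi$ is
nonconstant on $E$, then one of $x^+,x^-$ is outside the open strip and
satisfies the cut. If $\pi$ is constant on $E$, then it is integral there,
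and every point of $X\cap E$ satisfies the cut.

Suppose now that $H_{t+1}$ is valid for $Q$. We have
$o+E_0/2\subseteq K$: use $x^0$ for the vectors $c^i$ that are nonconstant
on $E$, and integrality for the others. Let $i$ be the first index such
that $c^i$ is nonconstant on $E$, and take $x^\pm$ as in \eqref{eq:three}
for $\pi=c^i$. Define $z\in K\cap\Z^n$ by $c^jz=c^jx^+$ for $j<i$,
$c^iz=\floor{c^ix^+}$, and $c^jz=\ell_j$ for $j>i$. Then
$z\succ x^-\succeq\bar x$, so $z\in Q$. As $x^+-z$ is in the recession cone
of $K$, also $x^+\in Q$.
\end{proof}

\section{The lower bound}\label{sec:lower}

We normalize the Lebesgue measure on a flat $\{x:Ux=y\}$ so that the
lattice $\Z^n\cap\ker U$ has determinant 1. In the coordinates given by a
lattice basis extending the rows of $U$, this is the usual measure on the
last $n-r$ coordinates. In particular, if $x$ has density $f$, then
$\int_{\{Ux=y\}}f$ is the density of $Ux$ at $y$.

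\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let
$B\subseteq\R^n$ be compact and convex, let $k,m\ge1$ and $1\le h\le n$ be
integers, let $\tau\ge2$, and put
\[\Gamma=C_0\,k\tau\log^3(2n),\qquad L=2h+C_0\,k\ln(mk\tau),\qquad
\sigma=\Gamma e^{L/h}.\]
Assume that there is a log-concave probability density $f$ on $\R^n$ such
that, for every flat $A$ of codimension $r\le h$ and every convex set
$C\subseteq A$,
\begin{equation}\label{eq:hyp}
\int_Cf\le\sigma^{-r},\qquad\mbox{and}\qquad
\int_Cf\le e^{-L}\sigma^{-r}\ \mbox{ if }C\cap B=\emptyset.
\end{equation}
Then every $m$-sweep of $B$ contains a cut $wx\ge b$ with
$\width(B,w)\ge\tau^k$.
\end{theorem}

The idea is the following. We stop the sweep when it has removed a constant
fraction of a region. As there are only $m$ inequalities, a substantial
part of the region lies just outside one of them. This part was removed
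earlier, by cuts that spare points very close to it, so these cuts are only
slightly violated there. We then repeat the argument inside this part.
Each repetition divides the violations by $\tau$. When the region becomes
thin in some integer directions, we pass to a lattice flat. After $k$
repetitions some cut is still violated by at least 1, and therefore varies
by $\tau^k$ over $B$.

The choice of the flat is modeled on the density-restoring step of
communication complexity~\cite{glmwz}. Nested time intervals of a proof are
used for a space lower bound in~\cite{gkt}.

\subsection{Slices}

We use the following facts on log-concave probability measures, for which
we refer to~\cite{lv}.
\begin{enumerate}[(F1)]
\item Restrictions to convex sets and marginals of log-concave functions
are log-concave.
\item A halfspace containing the centroid has measure at least $1/e$.
\item If a real log-concave random variable $\xi$ has standard deviation
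$s$, then the supremum of its density lies between $1/(\sqrt{12}\,s)$ and
$1/s$, and $\Pr[\xi-\mathbb E\xi>us]\le e^{1-u}$ for $u>1$.
\end{enumerate}
We also need the subspace flatness theorem of Reis and Rothvoss~\cite{rr},
in the following form.
\begin{enumerate}
\item[(F4)] There is an absolute constant $C_{\rm RR}$ such that a bounded
convex set $Y\subseteq\R^s$ contains an integer point whenever
$\vol_d(VY)\ge(C_{\rm RR}\log^3(2s))^d$ for all $1\le d\le s$ and all
primitive $d\times s$ matrices $V$.
\end{enumerate}

Fix the data of Theorem~\ref{thm:main}. A {\em slice} is a pair $(A,C)$,
where $A$ is a flat of codimension $r\le h$ and $C\subseteq A$ is convex.
Its {\em cost} is
\[\kappa(A,C)=-\ln\left(\Gamma^r\int_Cf\right).\]
By \eqref{eq:hyp}, the cost is at least $rL/h\ge0$, and
\begin{equation}\label{eq:cheap}
\kappa(A,C)<L\quad\mbox{implies}\quad r<h\ \mbox{ and }\ C\cap B\ne\emptyset.
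\end{equation}
The {\em measure} of a slice of finite cost is the probability measure
$\nu$ on $A$ with density proportional to $f\cdot1_C$. Replacing $C$ with a
convex subset $Z$ increases the cost by $\ln(1/\nu(Z))$. The slice is
{\em reduced} if $\kappa(A',C\cap A')\ge\kappa(A,C)-1$ for every flat
$A'\subseteq A$ of codimension at most $h$.

If $A=\{x:Ux=y\}$, we call a matrix $V$ with $s\ge1$ rows {\em admissible}
if $r+s\le h$ and the rows of $U$ and $V$ together form a primitive matrix.
The proper subflats of $A$ of codimension at most $h$ are the sets
$\{x\in A:Vx=y'\}$ with $V$ admissible.

\begin{lemma}\label{lem:slice}
Let $(A,C)$ be a reduced slice of cost less than $L-2h-5$, with measure
$\nu$. Let $Z\subseteq C$ be convex with $\nu(Z)\ge1/20$, and let $\nu_Z$
be $\nu$ conditioned on $Z$.
\begin{enumerate}[(i)]
\item If $\pi\in\Z^n$ is not constant on $A$, then $\pi x$ has standard
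deviation at least $\Gamma/200$ under $\nu_Z$.
\item $Z\cap B$ contains an ellipsoid with affine hull $A$, centered at the
centroid of $\nu_Z$, whose width is at least $\Gamma/500$ in each such
direction $\pi$.
\item If $V$ is admissible and has $s$ rows, then
$\vol_s(V(Z\cap B))\ge(\Gamma/220)^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since the slice is reduced, the density of $Vx$ is at most $e\Gamma^{-s}$
under $\nu$, and hence at most $20e\Gamma^{-s}$ under $\nu_Z$. By
\eqref{eq:cheap} we have $r<h$. Thus on $A$ the function $\pi x$ is, up to
an additive constant, a nonzero integer multiple of $Vx$ for an admissible
$V$ with one row. Now (i) follows from (F3).

A convex subset of $Z$ of $\nu_Z$-measure at least $e^{-2h-2}$ has cost
less than $L$, so it meets $B$. By the separation theorem, we obtain the
following for every affine map $\Phi$ from $A$ onto a Euclidean space:
\begin{enumerate}
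\item[$(*)$] if every open halfspace whose closure contains $y$ has measure
at least $e^{-2h-2}$ under the image of $\nu_Z$, then $y\in\Phi(Z\cap B)$.
\end{enumerate}

Let $o$ and $\Sigma$ be the centroid and the covariance of $\nu_Z$. By (F2)
and (F3), a halfspace containing a point of the ellipsoid
$\{o+\frac15\Sigma^{1/2}v:\|v\|\le1\}$ has measure at least $1/e-1/5$.
Hence (ii) follows from (i) and from $(*)$ applied to the identity.

For (iii), let $\varphi$ be the upper semicontinuous density of $Vx$ under
$\nu_Z$, let $M$ be its maximum, and let $Y=\{\varphi\ge e^{-s}M\}$. For
$u\ge s$, log-concavity shows that $\{\varphi\ge e^{-u}M\}$ is contained in
a translate of $(u/s)Y$. Therefore
\[1=M\int_0^\infty e^{-u}\vol_s\{\varphi\ge e^{-u}M\}\,du
\le M\vol_s(Y)\left(1+\frac{s!}{s^s}\right)\le2M\vol_s(Y).\]
Let $y_0$ be the centroid of $Y$. For $y\in Y$, the point $(y+y_0)/2$ is
the centroid of $(y+Y)/2\subseteq Y$. By (F2), every halfspace containing
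it has measure at least
$e^{-1}2^{-s}\vol_s(Y)\,e^{-s}M\ge e^{-2s-2}$. By $(*)$, the set
$V(Z\cap B)$ contains $(Y+y_0)/2$, whose volume is at least
$2^{-s}\Gamma^s/(40e)\ge(\Gamma/220)^s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix an $m$-sweep, with $B_t$ and $P_t$ as in Definition~\ref{def:sweep}.
Let $v_t(x)=\max\{0,b_t-w^tx\}$ be the violation of the $t$-th cut, and let
$\bar v_t$ be its maximum over $B$. Put
\[\lambda=\frac1{4k},\quad \delta=\frac\lambda{2\tau},\quad
\epsilon=\frac\delta{40},\quad u_0=6(1+\ln(100m)),\quad
\Delta=\ln\frac{14u_0m}\delta.\]
Since $\Delta=O(\ln(mk\tau))$, for $C_0$ large we have
\begin{equation}\label{eq:budget}
(k+1)\Delta<L-2h-5-\ln(20m).
\end{equation}

For $j=0,\dots,k$ we construct a reduced slice $(A_j,C_j')$ of cost at most
$j\Delta$, a map $g_j(x)=\alpha_jx+\beta_j$ with
$\alpha_j\ge(1-\lambda)^j$, and an index $t_j\le T$. Writing
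$D_j=g_j(B\cap C_j')$, we require that
\begin{enumerate}[(I)]
\item $g_j(A_j)$ is a lattice flat and $g_j(B)\subseteq B$;
\item $D_j\cap B_{t_j}$ contains no thick ellipsoid;
\item $v_t(x)\le\tau^{-j}\bar v_t$ for all $x\in D_j$ and all $t\le t_j$.
\end{enumerate}
For $j=0$ we take $A_0=C_0'=\R^n$, the identity map, and $t_0=T$. This
slice has cost 0 and is reduced.

Assume that stage $j\le k$ has been constructed. Write $(A,C)$ for its
slice, $\nu$ for the measure, and $p$ for the centroid of $\nu$. By
\eqref{eq:budget}, Lemma~\ref{lem:slice} applies; in particular
$p\in B\cap C$. Define
\[g(x)=g_j\big(p+(1-\lambda)(x-p)\big),\qquad P'_t=g^{-1}(P_t).\]
Then $g(A)=g_j(A)$, $g(B)\subseteq B$ and $g(B\cap C)\subseteq D_j$. The
ratio of $g$ is at least $(1-\lambda)^{k+1}\ge1/2$.
\smallskip

\noindent{\bf Claim 1:} {\em There is $t\le t_j$ such that
$0.8\le\nu(P'_t)<0.9$.}

\noindent If $Z\subseteq C$ is convex and $\nu(Z)\ge1/20$, then
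$g(Z\cap B)$ contains a thick ellipsoid. Indeed, $g(A)$ is a lattice flat
of codimension less than $n$, and Lemma~\ref{lem:slice}(ii) gives widths at
least $\Gamma/1000\ge8$. By (II), it follows that $\nu(P'_{t_j})<1/20$. Let
$t$ be the first index with $\nu(P'_t)<0.9$, so that $1\le t\le t_j$.

The set $Z=(C\cap P'_{t-1})\setminus g^{-1}(H_t)$ is convex and
$g(Z\cap B)\subseteq B_{t-1}\setminus B_t$. Hence $\nu(Z)<1/20$. The rest
of $(C\cap P'_{t-1})\setminus P'_t$ is covered by the convex sets
$(C\cap g^{-1}(P_{t-1}\cap H_t))\setminus g^{-1}(H)$, where $H$ ranges over
the halfspaces defining $P_t$. These sets are disjoint from $B$, because
$g(B)\subseteq B$ and $B\cap P_{t-1}\cap H_t=B_t\subseteq H$. By
\eqref{eq:cheap} and \eqref{eq:budget}, each has measure at most $1/(20m)$.
Thus $\nu(P'_t)\ge0.9-0.1$. This proves Claim 1.
\smallskip

Fix this $t$. An inequality of $P'_t$ whose left-hand side is constant on
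$A$ holds on all of $A$, and we disregard it. Consider any other one, with
slack $a$ at $p$ and standard deviation $s$ under $\nu$. By (F2) and (F3),
it holds with probability at most $1-1/e+\max\{a,0\}/s$. As this is at
least $0.8$,
\begin{equation}\label{eq:slack}
a\ge s/6.
\end{equation}
We can therefore write these inequalities as $\psi_i(x)\le1$, where
$\psi_i$ is affine, $\psi_i(p)=0$, and $\psi_i$ has standard deviation at
most 6. Let $N(x)=\max_i\psi_i(x)$, so that
$A\cap P'_t=\{x\in A:N(x)\le1\}$.
\smallskip

\noindent{\bf Claim 2:} {\em For some $i$, the convex set
$X=\{x\in C:\psi_i(x)>1,\ N(x)\le1+\delta\}$ has
$\nu(X)\ge e^{-\Delta}$.}

\noindent The function $F(u)=\nu(N\le u)$ is log-concave by (F1). We have
$0.8\le F(1)<0.9$, while (F3) and the union bound give $F(u_0)\ge0.99$.
Hence $\ln F(1+\delta)-\ln F(1)\ge(\delta/u_0)\ln1.1$, and so
$F(1+\delta)-F(1)\ge\delta/(14u_0)$. Since there are at most $m$ indices
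$i$, Claim 2 follows.
\smallskip

Fix this $i$. The slice $(A,X)$ has cost at most $(j+1)\Delta$.

If $j=k$, we can conclude. Let $wx\ge b$ be the cut corresponding to
$\psi_i$; its index is at most $t\le t_k$. Its slack at $g(p)$ is
$a\ge\Gamma/2400$, by \eqref{eq:slack} and Lemma~\ref{lem:slice}(i). By
\eqref{eq:cheap} there is $x\in X\cap B$. The point
$g_k(x)=g(p+(x-p)/(1-\lambda))$ lies in $D_k$ and violates the cut by
\[a\left(\frac{\psi_i(x)}{1-\lambda}-1\right)\ge\lambda a
\ge\frac\Gamma{9600\,k}\ge1.\]
By (III), some point of $B$ violates the cut by at least $\tau^k$. As
$g(p)\in B$ satisfies it, $\width(B,w)\ge\tau^k$.

Assume now $j<k$. Among the flats $A'\subseteq A$ of codimension at most
$h$, choose $A_{j+1}$ so that $\kappa(A',X\cap A')$ is within 1 of its
infimum and is at most $\kappa(A,X)$. With $C'_{j+1}=X\cap A_{j+1}$ we
obtain a reduced slice of cost at most $(j+1)\Delta$. Let
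\[Z=\{x\in C:N(x)\le1,\ \psi_i(x)\ge-18\}.\]
By Chebyshev's inequality, $\nu(Z)\ge0.8-1/9$. For a point $z\in Z\cap B$,
define
\[g_{j+1}(x)=g_j\Big(p+(1-\lambda)(1+\delta)
\big((1-\epsilon)x+\epsilon z-p\big)\Big).\]
As $(1+\delta)(1-\epsilon)\ge1$, we have
$\alpha_{j+1}\ge(1-\lambda)\alpha_j$. As $(1-\lambda)(1+\delta)\le1$ and
$p,z\in A\cap B$, we have $g_{j+1}(B)\subseteq B$ and $g_{j+1}(A)=g_j(A)$.
\smallskip

\noindent{\bf Claim 3:} {\em The point $z$ can be chosen so that
$g_{j+1}(A_{j+1})$ is a lattice flat.}

\noindent If $A_{j+1}=A$, take $z=p$. Otherwise
$A_{j+1}=\{x\in A:Vx=y'\}$ with $V$ admissible. On $g_{j+1}(A_{j+1})$ the
value of $V$ is $y''+\eta Vz$, where $y''$ and $\eta\ge\epsilon/2$ do not
depend on $z$. We need this value to be integral. For every primitive $V'$
with $d$ rows, the product $V'V$ is admissible. By
Lemma~\ref{lem:slice}(iii), the image under $V'$ of the convex set
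$y''+\eta V(Z\cap B)$ has volume at least $(\epsilon\Gamma/440)^d$. Since
$\epsilon\Gamma=C_0\log^3(2n)/320$, (F4) applies for $C_0$ large. This
proves Claim 3, and hence (I).
\smallskip

We set $t_{j+1}=t$ and verify (II) and (III). Let $x\in B\cap C'_{j+1}$ and
$y=(1-\epsilon)x+\epsilon z$. Then $y\in B\cap C$, $N(y)\le1+\delta$ and
$\psi_i(y)>1-19\epsilon\ge1/(1+\delta)$. Consider the three collinear
points
\[x^{\rm in}=g\Big(p+\frac{y-p}{1+\delta}\Big),\qquad
g_{j+1}(x)=g\big(p+(1+\delta)(y-p)\big),\qquad
x^{\rm out}=g\Big(p+\frac{y-p}{1-\lambda}\Big).\]
The first is in $B_t$, and the third equals $g_j(y)\in D_j$. The second
violates the cut corresponding to $\psi_i$, so $D_{j+1}\cap B_t=\emptyset$
and (II) holds. Moreover
$g_{j+1}(x)=(1-\theta)x^{\rm in}+\theta x^{\rm out}$, where
\[0<\theta=\frac{(1+\delta)-(1+\delta)^{-1}}{(1-\lambda)^{-1}-(1+\delta)^{-1}}
\le\frac{2\delta}\lambda=\frac1\tau.\]
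For $t'\le t$ we have $v_{t'}(x^{\rm in})=0$ and
$v_{t'}(x^{\rm out})\le\tau^{-j}\bar v_{t'}$. By convexity of $v_{t'}$,
(III) holds for $j+1$. This completes the construction and the proof.
\qed

\section{Instances that require large coefficients}\label{sec:instances}

In this section $n$ is sufficiently large and $\eta>0$ denotes a
sufficiently small absolute constant. In each application $k$ is the
integer part of some quantity; if $k=0$, the claimed bound is trivial.

\subsection{Convex sets}

We apply Theorem~\ref{thm:main} with a Gaussian density. Most of its mass
may lie outside $B$: it is enough that each {\em convex} set disjoint from
$B$ has little mass.

\begin{proposition}\label{prop:gauss}
There is an absolute constant $C_1$ with the following property. Let
$B=\{x:\|M(x-o)\|\le1\}$ with $M$ invertible, let $k\ge1$, and assume that
$h=\ceil{k\ln(2mk)}\le n$. Suppose that, for every primitive $U$ with
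$1\le r\le h$ rows, the lattice generated by the rows of $UM^{-1}$ has
determinant
\[d(U)\ge\big(C_1k\sqrt h\,\log^3(2n)\big)^r.\]
Then every $m$-sweep of $B$ contains a cut with $\width(B,w)\ge2^k$.
\end{proposition}

\begin{proof}
Take $\tau=2$, so that $L=O(h)$ and $\sigma=O(k\log^3(2n))$. Let $f(x)$ be
proportional to $\exp(-L\|M(x-o)\|^2)$. Then $Ux$ is Gaussian, with density
at most $L^{r/2}/d(U)\le\sigma^{-r}$ if $C_1$ is large. This is the first
condition in \eqref{eq:hyp}. Let $C$ be a nonempty convex subset of a flat,
disjoint from $B$, and let $x^0$ minimize $\|M(x-o)\|$ over its closure.
For $x\in C$ we have $\|M(x-o)\|^2\ge1+\|M(x-x^0)\|^2$, that is,
$f(x)\le e^{-L}f(x-x^0+o)$. Thus the second condition follows from the
first.
\end{proof}

\begin{theorem}\label{thm:ilp}
For every large even $n$ there is a polytope $S\subseteq\R^n$ without
integer points, given by $2n$ inequalities with integer data of absolute
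value at most $3n$, such that every $(m,W)$-run on $S$ satisfies
\[\log(nm)\cdot\log^2(nW)=\Omega\big(\sqrt n/\log^3n\big).\]
\end{theorem}

\begin{proof}
We use the standard random $q$-ary lattice. Let $q$ be a prime with
$n\le q\le2n$, and let $G$ be a square matrix of order $n/2$ with
independent uniform entries in $\{0,\dots,q-1\}$. An integer row vector
$v=(v_1,v_2)$ with $0<\|v\|\le\sqrt{nq}/5$ is nonzero modulo $q$, so it
satisfies
\begin{equation}\label{eq:cong}
v_1+v_2G\equiv0\pmod q
\end{equation}
with probability at most $q^{-n/2}$. The number of these vectors is at most
the volume of a ball of radius $\sqrt{nq}/5+\sqrt n/2$, which is at most
$(4.14(\sqrt q/5+1/2))^n<q^{n/2}$. Fix $G$ so that none of them satisfies
\eqref{eq:cong}.

Let $\rho=\floor{\sqrt q/3}$. As $(2\rho+1)^n<q^{n/2}$, some
$b\in\{0,\dots,q-1\}^{n/2}$ is not congruent to $Gx-x'$ for any integer
vectors $x,x'$ with entries in $[-\rho,\rho]$. Then
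\[S=\{(x,y):\|(x,\,Gx+qy-b)\|_\infty\le\rho\}\]
has no integer point. Let $B\subseteq S$ be the ellipsoid obtained by using
the Euclidean norm instead.

For a nonzero integer vector $(\pi,\pi')$, the width of $B$ equals
$2\rho\|v\|/q$ with $v=(q\pi-\pi'G,\pi')$. Since $v$ is nonzero and
satisfies \eqref{eq:cong}, this width is at least $\sqrt n/10$. Hence the
nonzero vectors of the lattices in Proposition~\ref{prop:gauss} have length
at least $\sqrt n/20$, and Minkowski's theorem gives
$d(U)\ge(\sqrt n/(20\sqrt h))^r$. The proposition thus applies when
$kh\log^3(2n)\le\sqrt n/(20C_1)$, and so with
\[k=\floor{\eta\big(\sqrt n/(\log^3n\cdot\log(nm))\big)^{1/2}}.\]
Every coordinate varies by at most $n^2$ on $S$, so
$\width(B,w)\le n^3W$. By Proposition~\ref{prop:sweep}, $n^3W\ge2^k$.
\end{proof}

\begin{theorem}\label{thm:ball}
Every $(m,W)$-run on the ball
\begin{equation}\label{eq:ball}
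S=\Big\{x\in\R^n:\sum_{i=1}^n\big(x_i-\tfrac12\big)^2\le\tfrac n4-\tfrac3{16}\Big\}
\end{equation}
satisfies $\log(nm)\cdot\log^3(nW)=\Omega(n/\log^6n)$.
\end{theorem}

\begin{proof}
Take $B=S$. Its radius is at least $\sqrt n/4$ and $\det(UU^\top)\ge1$, so
$d(U)\ge(\sqrt n/4)^r$. Proposition~\ref{prop:gauss} applies with
$k=\floor{\eta(n/(\log^6n\cdot\log(nm)))^{1/3}}$, and
$\width(B,w)\le nW$.
\end{proof}

\subsection{Compact sets in a box}

\begin{theorem}\label{thm:box}
Let $R\ge4$ be an integer, and let $S$ be the set of points of $[0,R]^n$
that have a coordinate in $\frac12+\Z$. Every $(m,W)$-run on $S$ satisfies
\begin{enumerate}[(i)]
\item $\log(nRW)=\Omega\big(\min\{R/\log^3n,\ n/\log(nm)\}\big)$;
\item $\log(Rm)\cdot\log(RW)=\Omega(n\log^2R)$, if $R\ge n^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:sweep} applies to $B=[1,R-1]^n$. Let $f$ be the
uniform density on $B$ and let $h=n$. A flat of codimension $r$ projects
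injectively onto some $n-r$ coordinates. This projection maps its lattice
into $\Z^{n-r}$, so it does not decrease the normalized volume. Hence the
integral of $f$ over the flat is at most $(R-2)^{-r}$. As $f$ vanishes
outside $B$, condition \eqref{eq:hyp} holds as soon as
\[\sigma=e^2C_0\,k\tau\log^3(2n)\,(mk\tau)^{C_0k/n}\le R-2,\]
and then $nRW\ge\tau^k$. For (i), take $\tau=2$ and
$k=\floor{\eta\min\{R/\log^3n,\ n/\log(nm)\}}$. For (ii), take
$\tau=R^{1/8}$ and $k=\floor{\eta n\log R/\log(Rm)}$. In this case
$k\tau\le R^{5/8}$ and $(mk\tau)^{C_0k/n}\le R^{C_0\eta}\le R^{1/8}$.
\end{proof}

\section{Cutting plane algorithms that match the bounds}\label{sec:alg}

Our algorithms refute one face at a time and then round, as in the
conversion of enumeration trees into cutting plane proofs by Cook, Coullard
and Tur\'an~\cite{cct} and by Dadush and Tiwari~\cite{dt}. The point here
is to choose the faces so that the coefficients grow slowly.

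A {\em slack} is an affine function with integer coefficients. We start
with a finite list of slacks that are nonnegative on $S$, and with a pivot
rule. A variable is {\em fixed} in a call of the procedure below if one of
the pivots that led to this call was initially a bound on that variable.
Adding a cut means intersecting $S$ with it. As in \cite{cddr}, the set $S$
is accessed only through a linear optimization oracle.

\begin{framed}
\noindent{\bf Algorithm 1.} Set $\gamma:=\floor{\min\{cx:x\in S\}}$. While
$S\ne\emptyset$: call {\sc Scan}$(cx-\gamma)$ with the initial slacks, add
the cut $cx\ge\gamma+1$, and increase $\gamma$ by 1.

\medskip
\noindent{\sc Scan}$(\varphi)$, working on its own copy $(s_j)$ of the
caller's slacks. While $S\cap\{\varphi=0\}\ne\emptyset$:
\begin{enumerate}
\item If all variables are fixed, output the point of
$S\cap\{\varphi=0\}$ and stop the algorithm.
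\item Choose a pivot $s_j$ and call {\sc Scan}$(\varphi+s_j)$.
\item Add the cut $\varphi+s_j\ge1$ and update $s_j:=s_j+\varphi-1$.
\end{enumerate}
\end{framed}

The {\em face} of a call is the set of points of the current relaxation
with $\varphi=0$.

\begin{lemma}\label{lem:alg}
All cuts of Algorithm 1 are Chv\'atal--Gomory cuts. On the face of a call,
each slack equals its initial function minus the number of updates it has
undergone. After each cut, the relaxation is described by the convex hull
of the input set, the last objective cut, and the inequalities $s_j\ge0$
for the updated slacks of the active calls.
\end{lemma}

\begin{proof}
By induction, $\varphi$ and all $s_j$ are nonnegative on the relaxation.
When {\sc Scan}$(\varphi')$ returns, $\varphi'$ is positive on the compact
set $S$, so $\varphi'\ge1$ is a Chv\'atal--Gomory cut. The functions
$\varphi$ of the enclosing calls vanish on the face, so there each update
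subtracts 1.

When {\sc Scan}$(\varphi')$ returns, each of its slacks has the form
$s+a(\varphi'-1)$, where $a\ge0$ and $s$ is the slack it received. Its
nonnegativity follows from $s\ge0$ and the new cut $\varphi'\ge1$. In step
3 the new cut is the updated inequality $s_j\ge0$. The old $s_j$ is a
convex combination of the updated one and the one received by the call, so
it is redundant too.
\end{proof}

In particular, an output point is integral and has $cx=\gamma$, so it is
optimal. Put $\bar c=\max\{1,\|c\|_\infty\}$. By the norm of a slack we
mean the $\ell_\infty$-norm of its linear part.

Suppose that $S\subseteq[0,R]^n$, the initial slacks are $x_1,\dots,x_n$,
and we always pivot on the first unfixed variable. Each call updates one
slack, and each level of the recursion multiplies the bound on the norms by
at most $R+2$. Hence
\begin{equation}\label{eq:lex}
m\le n+1,\qquad W\le\bar c\,(R+2)^n.
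\end{equation}
For $c=0$ the slacks are exactly the lex-inequalities of \cite{cddr}. The
next rule tightens all the bounds at the same pace instead.

\begin{proposition}\label{prop:sorted}
If $S\subseteq[1-R,R]^n$ for an integer $R\ge1$, then Algorithm 1 with a
suitable rule solves \eqref{eq:problem} with $m\le2n^2+1$ and
$W\le\bar c\,(nR+1)^{\min\{n,R\}}$. On the ball \eqref{eq:ball} it achieves
$W\le\bar c\,(n^2+1)^{n^{1/3}+1}$.
\end{proposition}

\begin{proof}
The initial slacks are $R-x_j$ and $x_j+R-1$. On a face, a slack expresses
a bound $x_j\le u$ or $x_j\ge1-u$, and we call $u$ its {\em level}. Among
the slacks of the unfixed variables, pivot on one of highest level. This
level is positive, because the face is nonempty. Thus every call
terminates, the recursion has depth at most $n$, and Lemma~\ref{lem:alg}
gives the bound on $m$.

Consider nested calls $\varphi_0,\dots,\varphi_l$, whose pivots have levels
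$u_1\ge\dots\ge u_l$. The $i$-th pivot has been updated $R-u_i$ times, each
time from a level greater than $u_i$. In the call $\varphi_{i'}$ with
$i'\ge1$, all slacks of unfixed variables have level at most $u_{i'}$.
Hence each of these updates added $\varphi_{i'}-1$ with $i'=0$ or
$u_{i'}>u_i$.

Group the pivots by level. If $N\ge1$ bounds the norms of $\varphi_0$ and
of the $\varphi_i$ in the preceding groups, then each pivot in the next
group has norm at most $RN$, and the $\varphi_i$ in that group have norm at
most $(nR+1)N$. There are at most $\min\{n,R\}$ groups, and every cut has
the form $\varphi_l\ge1$. This gives the first bound on $W$.

For the ball take $R=n$. The face of $\varphi_{l-1}$ met $S$, so
$\sum_{i<l}(u_i-\frac12)^2\le n/4$. If these levels take $d$ distinct
values, the sum is at least $d^3/4$. Hence there are at most $n^{1/3}+1$
groups.
\end{proof}

With more cuts, a whole block of variables can be fixed at the cost of one.

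\begin{proposition}\label{prop:block}
If $S\subseteq[0,R]^n$ and $1\le d\le n$, then Algorithm 1 with a suitable
rule solves \eqref{eq:problem} with $m\le n\big((4dR+1)^d+2\big)+1$ and
$W\le\bar c\,(2dR)^{O(n/d)}$.
\end{proposition}

\begin{proof}
Split the variables into $\ceil{n/d}$ blocks of size at most $d$, and let
$N=2dR$. The initial slacks are the variables $x_j$ and, for every block
$I$ and every nonzero $a\in\Z^I$ with $\|a\|_\infty\le N$, the function
$\ceil{dR\|a\|}-ax_I$. On a face, the latter expresses a bound
$ax_I\le\beta_a$. The blocks are fixed in order, each in three phases.

In the first call for block $I$, always pivot on a direction $a$ maximizing
$\rho=\beta_a/\|a\|$. As the face is nonempty and $-a$ is also a direction,
$\rho\ge0$. So each direction is updated $(2dR)^{O(1)}$ times. Let $x$ be
in the new face, with $x_I\ne0$, and obtain $a'$ by rounding
$Nx_I/\|x_I\|$. The angle $\vartheta$ between $a'$ and $x_I$ is acute, with
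$\sin\vartheta\le\sqrt d/(2N)$. From $a'x_I\le\rho\|a'\|$ we get
$\|x_I\|\cos\vartheta\le\rho$. Since $ax_I=\rho\|a\|$,
\[\Big\|x_I-\rho\frac a{\|a\|}\Big\|=\sqrt{\|x_I\|^2-\rho^2}
\le\|x_I\|\sin\vartheta\le\frac14.\]
The left-hand side is zero if $x_I=0$. Thus on the new face each variable
of $I$ lies in an interval of length $1/2$.

In the second call, pivot on variables $j\in I$ with
$S\cap\{\varphi+s_j=0\}=\emptyset$ as long as there are any. These subcalls
return at once, and each variable is updated at most $R+1$ times. If the
call is still running, the lower bound of every variable of $I$ is now the
only integer in its interval.

Finally, pivot on the variables of $I$ one after the other in nested calls,
and pass to the next block. Each of these pivots is used only once in its
call, because the following update empties the face.

Each phase multiplies the bound on the norms by $(2dR)^{O(1)}$; the third
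one just adds at most $d$ slacks produced in the second. The calls for
block $I$ hold at most $(2N+1)^d+2|I|$ updated slacks, and
Lemma~\ref{lem:alg} gives the bound on $m$.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
Let $n$ be large, $R\ge n^2$ and $n<m\le R^n$. Let $W$ be the least integer
such that every compact $S\subseteq[0,R]^n$ without integer points has an
$(m,W)$-run. Then
\[\log(RW)=\Theta\left(\frac{n\log^2R}{\log(Rm)}\right).\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:box}(ii). For the upper bound take
$c=0$. Use \eqref{eq:lex} if $m<R^3$, and otherwise use
Proposition~\ref{prop:block} with $d=\floor{\log m/(3\log R)}$.
\end{proof}

For $R\le n$ and polynomial $m\ge2n^2+1$, Theorem~\ref{thm:box}(i) and
Proposition~\ref{prop:sorted} show that the optimal number of bits is $R$
up to powers of $\log n$. Also, an integer translate of the polytope of
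Theorem~\ref{thm:ilp} lies in a box with $R=O(n^2)$. It therefore has a run
with $m\le n+1$, by \eqref{eq:lex}, and a run with polynomial $W$, by
Proposition~\ref{prop:block} with $d=n$.

\section{Concluding remarks}\label{sec:conc}

The only property of the cuts used in Theorem~\ref{thm:main} is that a
single cut does not remove a whole thick ellipsoid. The proof is unchanged
if the width 8 in the definition of thickness is replaced by $\Gamma/1000$,
so the theorem also covers stronger families of cuts. The power of the
logarithm in $\Gamma$ comes from (F4), and the bound recently announced by
Wang and Xue~\cite{wx} would lower it.

We do use that the relaxations are nested, as they are in a pure cutting
plane algorithm. Our lower bounds make no claim about methods that discard
irredundant cuts and may later derive them again.

For compact sets in a large box the bit size is determined up to a constant
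factor, and for the ball with polynomially many cuts up to logarithmic
factors. For the integer linear programs of Theorem~\ref{thm:ilp} a
polynomial gap remains: with polynomially many cuts,
$\Omega(n^{1/4}/\log^2n)$ bits are necessary and $O(n\log n)$ suffice. It
would be interesting to know whether some polytope requires $\Omega(n)$
bits.

\end{document}
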